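# A Shapley-value Limit for Decentralized Multi-block ADMM using Noisy Local Frequency Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study demand-side frequency control by the decentralized multi-block ADMM (DM-ADMM) of Brooks, Hager, and Zhu. With exact measurements and a small penalty, this algorithm minimizes consumer disutility. We determine what it computes when each load has its own zero-mean estimation error. For every penalty and every positive noise level, the iterates converge in distribution to a priority allocation: the loads are filled in random order, and a single load balances the grid. For equally accurate sensors, the mean allocation is exactly the Shapley value of a bankruptcy game, whatever the disutilities are. The noise also stabilizes the iteration. For white errors of variance $\sigma^2$, the limiting mean-square mismatch is at most $5\sigma^2$, even where the noiseless algorithm cycles, and the constant is sharp. For Gaussian errors we prove that the convergence rate is generically of exact order $k^{-1/2}$. We also find the limit laws of the time averages and of the recovery time after a contingency, which grows like the square root of the time in service.

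## I. Introduction

A power grid has to keep consumption equal to generation, and flexible loads can help restore this balance after a contingency. Changing consumption inconveniences consumers, so the correction should go to the loads that mind it least. Because every load can estimate the mismatch from the local frequency, one may hope to find this allocation without communication.

Zhao *et al.* [2] used such estimates for dual ascent, with communication among neighbors. Brooks, Hager, and Zhu [1] then proposed DM-ADMM, which allows nondifferentiable disutilities and needs no communication. Their convergence proof assumes exact estimates, equal initial multipliers, strong convexity, and a penalty of order $1/n$ for $n$ loads. In their noisy simulations the frequency was still regulated but the disutility was higher. They left the stochastic case open.

Local integrators are known to be fragile. Unequal measurement biases destroy all synchronous solutions of decentralized integral control [3]. Under white noise, the $\mathcal H_2$ norm of a linear network diverges as the averaging between integrators is removed [4], and a leak in the integrators restores robustness at the cost of an offset [5]. A central integrator can make long-run shares depend on initial conditions [6]. Separately, fully parallel ADMM can diverge without noise [7], and the usual remedy is a proximal term [8]. To our knowledge, no earlier work identifies the limit of a noisy, saturating scheme such as DM-ADMM.

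In this work, we ask how the unmodified algorithm divides the burden in the long run. The multipliers drift apart, as [3]–[5] lead one to expect, but the allocation has an explicit limit law. For equally accurate sensors its mean is O'Neill's random-arrival rule [9], which divides an estate among creditors according to the Shapley value. Here the estate is the required change in consumption and the claims are the load capacities. The result needs neither strong convexity, nor equal initial multipliers, nor a bound on the penalty.

The proofs borrow the backward construction of Loynes [10], a mixing argument of Eagleson [11], and primal averaging for dual methods [12]. Pechersky [13] showed that the Shapley value of a convex game is the Steiner point of its core, and the Steiner point is what appears in our extension to vector-valued loads.

Section II states the problem, and Section III rewrites the algorithm in terms of prices. Section IV contains the limit theorems, Section V evaluates them on examples, and Section VI concludes.

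## II. Problem Formulation

There are $n\ge2$ loads. After translating the lower limits to zero, the problem of [1] is

$$
\text{minimize }\ F(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad 0\le x_i\le b_i,\quad \sum_{i=1}^n x_i=C. \tag{1}
$$

We assume $b_i>0$ and $0<C<B:=\sum_i b_i$. The mismatch at time $k$ is $r^k=\sum_i x_i^k-C$, and load $i$ observes $\hat r_i^k=r^k+e_i^k$. As in the analysis of [1], generator dynamics are not part of the model.

For a set $U$ of loads, let $b(U)=\sum_{i\in U}b_i$. Let $\delta$ be the smallest nonzero value of $|C-b(U)|$. We call $C$ *generic* if no $b(U)$ equals $C$. We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_i$ for the $i$th unit vector.

For an ordering $\pi$ of the loads, let $B_m(\pi)=b_{\pi(1)}+\dots+b_{\pi(m)}$. The *priority allocation* $v^\pi$ fills the loads in this order until $C$ is reached:

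$$
v^\pi_{\pi(m)}=\min\{C,B_m(\pi)\}-\min\{C,B_{m-1}(\pi)\}.
$$

The *pivot* $i(\pi)$ is the load $\pi(\ell)$ with $B_{\ell-1}(\pi)<C\le B_\ell(\pi)$. The average

$$
\mathrm{Sh}=\frac1{n!}\sum_\pi v^\pi
$$

is the random-arrival rule. It is the Shapley value of the bankruptcy game $U\mapsto\max\{0,C-b(U^c)\}$ [9].

The *ordering of* a vector $z$ lists its coordinates from smallest to largest, with ties broken by index. Its *gap* is $\gamma(z)=\min_{i\ne j}|z_i-z_j|$.

## III. Decentralized Multi-block ADMM with Estimation Error

Fix any $\rho>0$, any $y^0\in\mathbb R^n$, and any $x^0$ in the box. The DM-ADMM update [1] is

$$
y_i^{k+1}=y_i^k+\rho\hat r_i^k,\qquad
x_i^{k+1}=\operatorname*{argmin}_{0\le x\le b_i}\Big\{f_i(x)+y_i^{k+1}x+\frac\rho2(x+\hat r_i^k-x_i^k)^2\Big\}. \tag{2}
$$

For $k\ge1$, define the vector of *prices* $p^k=y^k/\rho+e^{k-1}$. Expanding the square gives

$$
x_i^k=\operatorname*{argmin}_{0\le x\le b_i}\Big\{\frac{f_i(x)}\rho+p_i^kx+\frac12(x+r^{k-1}-x_i^{k-1})^2\Big\}. \tag{3}
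$$

Put $S^k=\sum_{j=0}^{k-1}e^j$ and $\eta^k=2e^k-e^{k-1}$. Then

$$
p^k=u^k\mathbf 1+z^k,\qquad u^k=\sum_{j=0}^{k-1}r^j,\qquad z^k=\frac{y^0}\rho+S^k+e^{k-1}, \tag{4}
$$

and $p^{k+1}=p^k+r^k\mathbf 1+\eta^k$. Feedback moves all prices equally, so their ordering is that of $z^k$, which feedback cannot affect.

## IV. Convergence of the DM-ADMM Algorithm under Noise

We make one assumption on the disutilities and two on the errors.

**Assumption 1.** Each $f_i$ is convex and $\Lambda$-Lipschitz on $[0,b_i]$.

**Assumption 2.** The sequence $(e^k)_{k\in\mathbb Z}$ is stationary and ergodic, with mean zero and finite variance. The process $S^{\lfloor kt\rfloor}/\sqrt k$, $0\le t\le1$, converges in distribution to a Brownian motion $W(t)$. We write $Z=W(1)\sim\mathcal N(0,\Sigma)$.

**Assumption 3.** $\operatorname{Var}(Z_i-Z_j)>0$ for all $i\ne j$.

The errors in [1] are martingale differences. Such errors satisfy Assumption 2 whenever they are stationary, ergodic, and square integrable [14].

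Let $\Pi$ be the ordering of $Z$. We call the errors *symmetric* if $\operatorname{Var}(Z_i-Z_j)$ is the same for all pairs. These variances determine the joint law of the differences, so $\Pi$ is then uniform. An example is a common disturbance plus independent white sensor errors of equal variance.

Let $M=B+\Lambda/\rho$. Since $|x+r^{k-1}-x_i^{k-1}|\le B$ in (3),

$$
p_i^k\ge M\ \Longrightarrow\ x_i^k=0,\qquad p_i^k\le-M\ \Longrightarrow\ x_i^k=b_i. \tag{5}
$$

Define the weighted quantiles

$$
q^-(p)=\min\{t:b(\{i:p_i\le t\})\ge C\},\qquad q^+(p)=\min\{t:b(\{i:p_i\le t\})>C\}.
$$

For generic $C$, both equal the pivot's price. Define also

$$
A_k=M+2B+\sup_{l\ge0}\Big(\Big\|\sum_{t=k-l}^{k-1}\eta^t\Big\|-\frac{\delta l}2\Big).
$$

This sequence is stationary, and it is almost surely finite by the ergodic theorem.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) Let $w^j,d^j$, $j\ge m$, be real sequences with $d^j\le B$, with $d^j\le-\delta$ whenever $w^j>M$, and with*

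$$
w^k-w^j\le\sum_{t=j}^{k-1}d^t+\Big\|\sum_{t=j}^{k-1}\eta^t\Big\|\qquad(m\le j\le k).
$$

*Then $w^k\le A_k$ for every $k\ge m$ such that $w^m\le\delta(k-m)/2$.*

*(b) If $\|p^1\|\le\delta(k-1)/2$, then $q^-(p^k)\le A_k$ and $q^+(p^k)\ge-A_k$.*

*Proof.* Deferred to the Appendix.

Next suppose that all loads except $i$ are saturated, leaving the amount $c=v_i^\pi$ to load $i$. Either $c\in\{0,b_i\}$ or $\delta\le c\le b_i-\delta$. At price $s$, the mismatch is

$$
G(s)=\operatorname*{argmin}_{0\le x\le b_i}\Big\{\frac{f_i(x)}\rho+sx+\frac12(x-c)^2\Big\}-c,
$$

and the price evolves by

$$
s^{j+1}=s^j+G(s^j)+\eta_i^j. \tag{6}
$$

Let $R_L^k(a)$ be the value of $G(s^k)$ when $s^{k-L}=a$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Then $R_L^k(a)$ is nonincreasing in $a$. As $L\to\infty$, it converges in mean to a variable $R^k$ that does not depend on $a$, and*

$$
\mathbb E R^k=0,\qquad \mathbb E(R^k)^2\le\mathbb E(\eta_i^0)^2.
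$$

*If $c\in\{0,b_i\}$, then $R^k=0$. Otherwise, for every $L$,*

$$
R^k\in\big[R_L^k(A_{k-L}),\,R_L^k(-A_{k-L})\big], \tag{7}
$$

*and the lengths $\Delta_L^k$ of these intervals satisfy $\sum_L\mathbb E\Delta_L^k\le2\,\mathbb EA_0$.*

*Proof.* Deferred to the Appendix.

By construction, $R^k$ is a fixed function of $(e^{k-1},e^{k-2},\dots)$. Write $R_\pi^k$ for this variable when $i$ is the pivot of $\pi$. Let $\pi_k$ be the ordering of $z^k$, and set

$$
\tilde x^k=v^{\pi_k}+R^k_{\pi_k}\mathbf 1_{i(\pi_k)}.
$$

**Proposition 2.** *Under Assumptions 1–3, $\mathbb E\|x^k-\tilde x^k\|\to0$.*

*Proof.* Deferred to the Appendix.

**Theorem 1.** *Let Assumptions 1–3 hold, and put $V=\max_i\mathbb E(2e_i^1-e_i^0)^2$. For every $\rho>0$ and every initial condition, $x^k$ converges in distribution to*

$$
x^\infty=v^\Pi+R_\Pi\mathbf 1_{i(\Pi)},
$$

*where $(R_\pi)_\pi$ is a copy of $(R_\pi^0)_\pi$ independent of $\Pi$. Moreover,*

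$$
\lim_k\mathbb Ex^k=\mathbb Ev^\Pi,\qquad \lim_k\mathbb E(r^k)^2\le V,\qquad 0\le\lim_k\mathbb EF(x^k)-\mathbb EF(v^\Pi)\le\Lambda\sqrt V.
$$

*For symmetric errors, $\mathbb Ex^k\to\mathrm{Sh}$. For errors that are uncorrelated in time and have variance at most $\sigma^2$, $V\le5\sigma^2$.*

*Proof.* We first show that the ordering is asymptotically independent of $\mathbf R^k=(R_\pi^k)_\pi$, following [11]. Let $\chi$ and $\psi$ be bounded Lipschitz functions. For fixed $l\ge0$, stationarity gives

$$
\mathbb E\Big[\chi(\mathbf R^k)\psi\Big(\frac{S^k}{\sqrt k}\Big)\Big]
=\mathbb E\Big[\chi(\mathbf R^{k+l})\psi\Big(\frac{S^{k+l}-S^l}{\sqrt k}\Big)\Big]
=\mathbb E\Big[\chi(\mathbf R^{k+l})\psi\Big(\frac{S^k}{\sqrt k}\Big)\Big]+o(1).
$$

Average over $0\le l<N$. By the ergodic theorem, $N^{-1}\sum_{l<N}\chi(\mathbf R^{k+l})$ tends in mean to $\mathbb E\chi(\mathbf R^0)$, uniformly in $k$. Letting $k\to\infty$ and then $N\to\infty$ shows that the left side tends to $\mathbb E\chi(\mathbf R^0)\,\mathbb E\psi(Z)$.

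The difference $z^k-S^k$ is tight, and $Z$ has no ties almost surely. Hence $\tilde x^k$ converges in distribution to $x^\infty$, and by Proposition 2 so does $x^k$.

All these vectors lie in the box, so expectations of continuous functions converge. Proposition 1 gives $\mathbb E[R_\Pi\mid\Pi]=0$ and $\mathbb E[R_\Pi^2\mid\Pi]\le V$, which yield the first two relations. The third follows from Jensen's inequality and the Lipschitz bound. ∎

The remaining theorems describe the speed of convergence, the time averages, and the response to a new contingency. Their proofs are in the Appendix. Let $d_W(X,Y)$ be the Wasserstein distance, that is, the supremum of $|\mathbb E\psi(X)-\mathbb E\psi(Y)|$ over 1-Lipschitz $\psi$.

**Theorem 2.** *Let Assumption 1 hold, let $C$ be generic, and let the $e^k$ be independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. There are constants $c_1,c_2>0$, depending on the problem, the noise, and the algorithm's parameters, such that for all large $k$*

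$$
\frac{c_1}{\sqrt k}\le d_W(x^k,x^\infty)\le\frac{c_2}{\sqrt k}.
$$

*In particular, $\|\mathbb Ex^k-\mathbb Ev^\Pi\|\le c_2/\sqrt k$.*

Time averages can be treated without convexity and for vector-valued loads. Let $x_i$ range over a compact set $X_i\subset\mathbb R^d$ on which $f_i$ is bounded and lower semicontinuous. Let $C$ be interior to $\sum_i\operatorname{conv}X_i$. Read (2) with inner products, Euclidean norms, and any measurable choice of minimizer. Put

$$
\mathcal X=\Big\{x\in\prod_i\operatorname{conv}X_i:\ \sum_ix_i=C\Big\}.
$$

**Theorem 3.** *In this setting, let Assumption 2 hold, and suppose that $\langle Z,\cdot\rangle$ almost surely has a unique minimizer $v(Z)$ on $\mathcal X$. Then, for every $\rho>0$,*

$$
\frac1N\sum_{k=1}^Nx^k\ \longrightarrow\ \int_0^1v(W(t))\,dt\quad\text{in distribution.}
$$

The uniqueness hypothesis holds if $\Sigma\succ0$, and for $d=1$ under Assumption 3. The mean of the limit is $\mathbb Ev(Z)$. For $\Sigma=\sigma^2I$ this is the Steiner point of $\mathcal X$, the mean of its extreme point in a uniformly random direction. For on/off loads, $X_i=\{0,b_i\}$, with symmetric errors it is again $\mathrm{Sh}$.

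For two scalar loads, the limit is $\Theta v^{12}+(1-\Theta)v^{21}$, where $\Theta$ is the fraction of $[0,1]$ on which $W_1<W_2$. By Lévy's theorem, $\Theta$ has the arcsine law [14]. Thus the Shapley value describes the average over runs, while a single long run tends to favor one load.

Finally, return to (1) and suppose that at time $k$ the requirement rises from $C$ to $C'\in(C,B)$, so that $r^j=\sum_ix_i^j-C'$ for $j\ge k$. Fix $\varepsilon>0$ smaller than every positive value of $C'-b(U)$. The *recovery time* is $\tau_k=\inf\{j\ge0:r^{k+j}\ge-\varepsilon\}$.

**Theorem 4.** *Let Assumptions 1–3 hold, and let $C$ be generic. Let $Z_{(1)}<\dots<Z_{(n)}$ be the ordered coordinates of $Z$, and let $\ell\le\ell'$ be the ranks of the pivots of $\Pi$ for $C$ and $C'$. Then*

$$
\frac{\tau_k}{\sqrt k}\ \longrightarrow\ \sum_{m=\ell}^{\ell'-1}\frac{Z_{(m+1)}-Z_{(m)}}{C'-B_m(\Pi)}\quad\text{in distribution.}
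$$

The limit is positive whenever the contingency changes the pivot. It involves neither $\rho$ nor the disutilities, so tuning cannot prevent the slowdown.

## V. Numerical Examples

The numbers below come from the formulas above, not from simulation.

### A. Long-run allocation

Take $b=(10,20,30)$ MW, $C=25$ MW, and $F(x)=x_1^2/4+x_2^2/4+x_3^2/2$. Let the $e_i^k$ be independent $\mathcal N(0,\sigma^2)$ variables. The optimum is $(10,10,5)$, with disutility $62.5$.

| Ordering | $v^\pi$ | $F(v^\pi)$ |
|---|---|---|
| 123 | (10, 15, 0) | 81.25 |
| 132 | (10, 0, 15) | 137.5 |
| 213 | (5, 20, 0) | 106.25 |
| 231 | (0, 20, 5) | 112.5 |
| 312, 321 | (0, 0, 25) | 312.5 |

For every $\sigma>0$, the mean allocation tends to $(25,55,70)/6$, so the costliest load gets the largest share. The limiting mean disutility is at least $1062.5/6\approx177$.

### B. Stabilization by noise

Take $n=3$, $b_i=2$, $C=3$, $f_i(x)=(x-1)^2/2$, $\rho=1$, and $(x_i^0,y_i^0)=(2,-3/2)$. Without noise, (2) alternates between this state and $(0,3/2)$, so $(r^k)^2=9$ forever. With the noise of Section V-A, $\lim_k\mathbb E(r^k)^2\le5\sigma^2$, however small $\sigma>0$ is.

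The constant 5 cannot be lowered. Take $f_i=0$, generic $C$, and i.i.d. errors of variance $\sigma^2$ bounded by $\delta/3$. For a pivot, $G(s)=-s$ on $[-\delta,\delta]$. Hence (6) gives $R^k=-\eta_i^{k-1}$, whose variance is $5\sigma^2$.

### C. Response to a contingency

In Section V-A, raise the requirement to $55$ MW. Both gaps $Z_{(m+1)}-Z_{(m)}$ have mean $3\sigma/(2\sqrt\pi)$ and are independent of $\Pi$. The limit in Theorem 4 therefore has mean $13\sigma/(75\sqrt\pi)\approx0.098\,\sigma$, with $\sigma$ in MW. With $\sigma=1$ and the 0.1-second step of [1], the leading-order recovery time after one day in service is about 9 seconds.

## VI. Conclusion

With private estimation errors, DM-ADMM balances a fixed requirement up to the noise level for every penalty, but its limiting mean allocation ignores the disutilities. The accumulated errors rank the loads, and the algorithm fills them in that order. Equally accurate sensors give the Shapley value. The same separation of prices that stabilizes the iteration makes it progressively slower to answer a new contingency.

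These results concern the algorithm without neighbor averaging or generator dynamics. Including those dynamics, and finding a last-iterate theorem for vector-valued loads, are left for future work.

## Appendix

Below, $K$ denotes a constant that does not depend on the time indices and may change from line to line.

### Proof of Lemma 1

(a) We may assume $w^k>M$. If $j\in[m,k)$ is the last time at which $w^j\le M$, then, since $\delta\le B$,

$$
w^k\le M+B-\delta(k-j-1)+\Big\|\sum_{t=j}^{k-1}\eta^t\Big\|\le A_k.
$$

If there is no such time, then $w^k\le w^m-\delta(k-m)+\|\sum_{t=m}^{k-1}\eta^t\|\le A_k$. The argument works with any number in $(0,B]$ in place of $\delta$, provided $A_k$ is defined with that number.

(b) The maps $q^\pm$ are monotone and satisfy $q^\pm(p+t\mathbf 1)=q^\pm(p)+t$, so they are 1-Lipschitz. If $q^-(p^j)>M$, then by (5) only loads priced strictly below $q^-(p^j)$ can be nonzero. Their total capacity is less than $C$, so $r^j\le-\delta$. Similarly, $q^+(p^j)<-M$ implies $r^j\ge\delta$. Apply (a) with $m=1$ to $(w^j,d^j)=(q^-(p^j),r^j)$ and to $(-q^+(p^j),-r^j)$. ∎

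### Proof of Proposition 1

By the standard properties of proximal maps, $G$ is nonincreasing and 1-Lipschitz. It equals $-c$ for $s\ge M$ and $b_i-c$ for $s\le-M$.

Since $s+G(s)$ is nondecreasing, two solutions $s^j\ge\bar s^j$ of (6) stay ordered. This proves monotonicity in $a$. Their difference decreases by $G(\bar s^j)-G(s^j)\ge0$ at step $j$, so

$$
\sum_{j\ge0}|G(s^j)-G(\bar s^j)|\le|s^0-\bar s^0|. \tag{8}
$$

*Existence.* Suppose $\delta\le c\le b_i-\delta$. By (8), $\sum_L\Delta_L^L\le2A_0$. The variable $\Delta_L^k$ has the law of $\Delta_L^L$ and is at most $B$. This gives the stated sum bound, and also $\mathbb E\Delta_L^k\to0$ by bounded convergence.

Lemma 1(a) applies to both $s^j$ and $-s^j$. If $\delta(L'-L)/2\ge|a|$, the solution started from $a$ at time $k-L'$ therefore satisfies $|s^{k-L}|\le A_{k-L}$, so $R_{L'}^k(a)$ lies in the interval (7). Hence $R_{L'}^k(a)$ is Cauchy in mean, and its limit satisfies (7) and does not depend on $a$.

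*Moments.* Start from $s^0=0$ and write $G_j=G(s^j)$. By stationarity and boundedness, the moments of $G_j$ converge to those of $R^0$. Since $|s^N|\le A_N$,

$$
\frac1N\sum_{j<N}G_j=\frac1N\Big(s^N-\sum_{j<N}\eta_i^j\Big)\to0
$$

in probability. The left side is bounded, so $\mathbb ER^0=0$.

The function $\Psi(s)=-\int_0^sG$ is convex and bounded below, and $\Psi'$ is 1-Lipschitz. Such a function satisfies $\Psi(t)-\Psi(s)\le\Psi'(t)(t-s)-\frac12(\Psi'(t)-\Psi'(s))^2$. Therefore

$$
\begin{aligned}
\Psi(s^{j+1})-\Psi(s^j)&\le-G_{j+1}(G_j+\eta_i^j)-\tfrac12(G_{j+1}-G_j)^2\\
&=-G_{j+1}\eta_i^j-\tfrac12G_{j+1}^2-\tfrac12G_j^2\ \le\ \tfrac12(\eta_i^j)^2-\tfrac12G_j^2.
\end{aligned}
$$

Summing gives $\sum_{j<N}G_j^2\le\sum_{j<N}(\eta_i^j)^2-2\inf\Psi$. Take expectations, divide by $N$, and let $N\to\infty$ to obtain the second-moment bound.

*Endpoints.* Suppose $c=b_i$, so that $G\le0$. For $0<\theta\le b_i/2$, the preceding arguments apply to $G+\theta$, with $\theta$ in place of $\delta$. Its solution $s_\theta^j$ from the same starting point dominates $s^j$. Thus

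$$
0\ge G(s^k)\ge(G+\theta)(s_\theta^k)-\theta.
$$

The mean of the right side tends to $-\theta$ as $L\to\infty$. Since $\theta$ is arbitrary, $R_L^k(a)\to0$ in mean. The case $c=0$ is symmetric. ∎

### Proof of Proposition 2

Fix $L$, and put $m=k-L$ and $D=\max_{m-1\le j\le k}\|p^j-p^m\|$. As $k\to\infty$, the variables $A_m$ and $D$ are tight, while $\gamma(p^m)=\gamma(z^m)\to\infty$ in probability. With probability tending to one, therefore, the conclusion of Lemma 1(b) holds at time $m$ and

$$
\gamma(p^m)>2(A_m+M+D).
$$

On this event the prices have the same ordering $\pi=\pi_k$ at all times $m-1,\dots,k$. Let $\ell$ be the rank of its pivot. We choose a load $i$ as follows.

- If $B_\ell(\pi)>C$, let $i$ be the pivot. Then $|p_i^m|\le A_m$.
- If $B_\ell(\pi)=C$, then $q^-(p^m)$ and $q^+(p^m)$ are the prices of the pivot and its successor. Let $i$ be whichever has its price nearer zero. If $i$ is the pivot, then $p_i^m\le A_m$ and $q^+(p^m)\ge\gamma(p^m)/2$. If $i$ is the successor, then $p_i^m\ge-A_m$ and $q^-(p^m)\le-\gamma(p^m)/2$.

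In every case, at time $m$ the loads before $i$ have prices below $-M-D$ and the loads after $i$ have prices above $M+D$. By (5), all these loads agree with $v^\pi$ at times $m-1,\dots,k$. By (3), $p_i^j$ then follows (6) with $c=v_i^\pi$ from time $m$ to time $k$, and

$$
x^k=v^\pi+R_L^k(p_i^m)\mathbf 1_i.
$$

Suppose also that $A_m\le a$. In the first case, $R_L^k(p_i^m)$ lies between $R_L^k(a)$ and $R_L^k(-a)$. In the second, $\tilde x^k=v^\pi$, and $R_L^k(p_i^m)$ lies between zero and one of those two values. Summing over the finitely many pairs $(i,c)$ and both signs,

$$
\limsup_k\mathbb E\|x^k-\tilde x^k\|\le B\,\mathbb P(A_0>a)+\sum_{(i,c),\pm}\mathbb E|R_L^0(\pm a)-R^0|.
$$

Let $L\to\infty$ and then $a\to\infty$. ∎

### Proof of Theorem 2

*Separating recent noise.* Let $h=\lfloor k/3\rfloor$ and $\mathcal F=\sigma(e^t:t\ge h)$. Then $z^k-S^h$ is $\mathcal F$-measurable, and $S^h$ is independent of $\mathcal F$. Each $S_i^h-S_j^h$ with $i\ne j$ has density at most $K/\sqrt k$. For every $\mathcal F$-measurable $D\ge0$, it follows that

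$$
\mathbb P(\gamma(z^k)\le D\mid\mathcal F)\le KD/\sqrt k. \tag{9}
$$

Let $\bar A_j$ be $A_j$ with the supremum restricted to $l\le k/4$. For large $k$ and $j\ge2k/3$, it is $\mathcal F$-measurable. Let $\Omega_k$ be the event that $|q^-(p^j)|\le A_j=\bar A_j$ for all $2k/3\le j\le k$. Gaussian tail bounds and Lemma 1(b) show that $\mathbb P(\Omega_k^c)\le K/k$ and that $A_0$ has moments of all orders.

For $1\le L\le k/4$, let $\Delta_L$ be the sum of $\Delta_L^k$ over the pivots of all orderings, and let

$$
D_L=M+\max_{k-L-1\le j\le k}\big(A_j+2\|z^j-z^k\|\big).
$$

Doob's inequality and stationarity give $\mathbb ED_L^4\le KL^2$.

On $\Omega_k\cap\{\gamma(z^k)>D_L\}$, the ordering is $\pi_k$ at each time $j$ of this window, and consecutive prices differ by more than $M+A_j$. All loads but the pivot are then saturated, so (7) gives $\|x^k-\tilde x^k\|\le\Delta_L$.

*Summing over scales.* By Proposition 1, we can choose $L_j\in[2^j,2^{j+1})$, $j\ge0$, with $\mathbb E\Delta_{L_j}\le K2^{-j}$. Since $\Delta_L\le n!B$, Hölder's inequality gives

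$$
\mathbb E[\Delta_{L_j}|Y|]\le K2^{-3j/4}2^{j/2}=K2^{-j/4}\quad\text{whenever }\mathbb EY^4\le K4^j. \tag{10}
$$

Let $J$ be the last index with $L_J\le k/4$, so that $\mathbb E\Delta_{L_J}\le K/k$. On $\Omega_k$,

$$
\|x^k-\tilde x^k\|\le B\,\mathbb I\{\gamma(z^k)\le D_{L_0}\}+\sum_{j<J}\Delta_{L_j}\mathbb I\{\gamma(z^k)\le D_{L_{j+1}}\}+\Delta_{L_J}.
$$

On $\Omega_k$ we may replace $A$ by $\bar A$ on the right. This makes each $\Delta_L$ and $D_L$ $\mathcal F$-measurable and nowhere increases them. Now (9) and (10) give $\mathbb E\|x^k-\tilde x^k\|\le K/\sqrt k$.

*Decoupling the ordering.* Fix $\pi$ and a 1-Lipschitz $\psi$ with $\psi(0)=0$. Put

$$
\xi=\mathbb I\{\pi_k=\pi\}-\mathbb P(\Pi=\pi),\qquad \chi=\psi(v^\pi+R_\pi^k\mathbf 1_{i(\pi)}).
$$

The difference $\mathbb E\psi(\tilde x^k)-\mathbb E\psi(x^\infty)$ is the sum of $\mathbb E[\xi\chi]$ over $\pi$.

Define $\chi_j$ like $\chi$, with $R_{L_j}^k(0)$ in place of $R_\pi^k$. Then $|\chi-\chi_j|\le\Delta_{L_j}$, and $\chi_j$ is measurable with respect to $\mathcal F_j=\sigma(e^t:t\ge k-L_j-1)$.

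Write $z^k=S^{k-L_j-1}+Y_j$. Here $Y_j$ is $\mathcal F_j$-measurable and $\mathbb E\|Y_j\|^4\le K4^j$. The first summand is independent of $\mathcal F_j$, and its ordering has exactly the law of $\Pi$. That ordering can differ from $\pi_k$ only if $\gamma(S^{k-L_j-1})\le2\|Y_j\|$. Hence $|\mathbb E[\xi\mid\mathcal F_j]|\le K\|Y_j\|/\sqrt k$.

Expanding $\chi=\chi_0+\sum_{j<J}(\chi_{j+1}-\chi_j)+(\chi-\chi_J)$ and using (10),

$$
|\mathbb E[\xi\chi]|\le\frac K{\sqrt k}\Big(1+\sum_{j<J}\mathbb E\big[(\Delta_{L_j}+\Delta_{L_{j+1}})\|Y_{j+1}\|\big]\Big)+\frac Kk\le\frac K{\sqrt k}.
$$

The constant does not depend on $\psi$, so the upper bound follows.

*Lower bound.* Fix an ordering $\pi$, its pivot $i$, and a load $i'$ adjacent to $i$ in $\pi$. For a large constant $a$, the event

$$
\{\bar A_k\le a,\ \|e^{k-1}\|\le a,\ \|z^k-S^h\|\le a\sqrt k\}\in\mathcal F
$$

has probability at least $1/2$. On it, the conditional density of $z^k$ is at least $k^{-n/2}/K$ on the cube $\|z\|\le\sqrt k$. The points of this cube with ordering $\pi$ and $|z_i-z_{i'}|\le1$ have volume at least $k^{(n-1)/2}/K$. Intersecting with $\Omega_k$, we find that for large $k$, with probability at least $1/(K\sqrt k)$,

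$$
|p_i^k|,\ |p_{i'}^k|,\ \|e^{k-1}\|\le a+1.
$$

Condition on $(e^t)_{t<k}$, and suppose these bounds hold. Then $(p_i^{k+1},p_{i'}^{k+1})$ is Gaussian with bounded mean and a fixed nonsingular covariance.

By (3) and (5), $x_i^{k+1}$ is a monotone 1-Lipschitz function of $p_i^{k+1}$ that passes from $b_i$ to $0$ on $[-M,M]$. It therefore lies in $[b_i/3,2b_i/3]$ for a subinterval of prices of length at least $b_i/3$. The same holds for $i'$. So both loads lie in their middle thirds with conditional probability at least $1/K$.

In that case $x^{k+1}$ is at distance at least $\min_jb_j/3$ from the edges of the box, whereas $x^\infty$ always lies on an edge. Taking $\psi$ to be the distance to the edges proves the lower bound. ∎

### Proof of Theorem 3

Write $|\cdot|$ for the Euclidean norm. Equations (3) and (4) remain valid, with $u^k\in\mathbb R^d$. The terms of (3) that do not involve the price are bounded. Hence, for every $x\in\prod_i\operatorname{conv}X_i$,

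$$
\Big\langle u^k,\,r^k-\Big(\sum_ix_i-C\Big)\Big\rangle+\langle z^k,x^k-x\rangle\le K. \tag{11}
$$

Since $C$ is interior, there is $\kappa>0$ such that, for $u^k\ne0$, we may choose $\sum_ix_i-C=-\kappa u^k/|u^k|$. This gives $\langle u^k,r^k\rangle\le K(1+|z^k|)-\kappa|u^k|$. Also,

$$
|u^{k+1}|^2-|u^k|^2=2\langle u^k,r^k\rangle+|r^k|^2, \tag{12}
$$

and $r^k$ is bounded. Thus $|u^k|$ has bounded increments and decreases whenever it exceeds a fixed multiple of $1+|z^k|$. Therefore

$$
\max_{k\le N+1}|u^k|\le K\big(1+\max_{k\le N}|z^k|\big). \tag{13}
$$

Finite variance gives $\max_{0\le k<N}|e^k|/\sqrt N\to0$ in probability, so $z^{\lceil Nt\rceil}/\sqrt N$ converges in distribution to $W$. The iterates are determined by the path $z$. By Skorokhod's representation theorem, we may thus assume that this convergence is uniform, almost surely. By scaling and Fubini's theorem, $v(W(t))$ is almost surely well defined for almost every $t$. Fix such an outcome.

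Let $\bar x$ be a weak limit point in $L^2[0,1]$ of the functions $t\mapsto x^{\lceil Nt\rceil}$. Its values lie in $\prod_i\operatorname{conv}X_i$. By (13), the partial sums of $r^k$ are $O(\sqrt N)$, so $\bar x(t)\in\mathcal X$ for almost every $t$.

By (12) and (13), $\sum_{k\le N}\langle u^k,r^k\rangle=O(N)$. In (11), take $k=\lceil Nt\rceil$ and $x=v(W(t))$, divide by $\sqrt N$, and integrate. In the limit,

$$
\int_0^1\langle W(t),\bar x(t)-v(W(t))\rangle\,dt\le0.
$$

Uniqueness of the minimizer forces $\bar x(t)=v(W(t))$ almost everywhere. The whole bounded sequence therefore converges weakly to this function, and integration finishes the proof. ∎

### Proof of Theorem 4

Let $\zeta_1\le\dots\le\zeta_n$ be the ordered coordinates of $z^k$. In this proof, $\ell$, $\ell'$, and $B_m$ refer to $\pi_k$. Put $\lambda_j=-u^{k+j}$, so that $\lambda_{j+1}-\lambda_j=-r^{k+j}$. Fix $T>0$, and set

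$$
\omega=A_k+\max_{0\le j\le T\sqrt k}\|z^{k+j}-z^k\|.
$$

Then $\omega\ge M+2B$. By stationarity and the ergodic theorem, $\omega/\sqrt k\to0$ in probability. By Lemma 1(b), $|\lambda_0-\zeta_\ell|\le\omega$ with probability tending to one.

Implication (5) remains valid after the change of requirement. For $j\le T\sqrt k$, the load of rank $m$ is therefore full if $\lambda_j>\zeta_m+\omega$ and zero if $\lambda_j<\zeta_m-\omega$. This has three consequences.

- If $\zeta_m+\omega<\lambda_j<\zeta_{m+1}-\omega$, then $\lambda_{j+1}-\lambda_j=C'-B_m$.
- If $\lambda_j<\zeta_{\ell'}-\omega$, then $r^{k+j}\le B_{\ell'-1}-C'<-\varepsilon$.
- If $\lambda_j>\zeta_{\ell'}+\omega$, then $r^{k+j}\ge B_{\ell'}-C'\ge0$.

Before time $\tau_k$, each step increases $\lambda_j$ by between $\varepsilon$ and $B$. Hence at most $K\omega$ of these steps occur within distance $\omega$ of the points $\zeta_m$. Adding the times needed to cross the intervening gaps gives

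$$
\Big|\min\{\tau_k,T\sqrt k\}-\min\Big\{\sum_{m=\ell}^{\ell'-1}\frac{\zeta_{m+1}-\zeta_m}{C'-B_m},\,T\sqrt k\Big\}\Big|\le K\omega.
$$

Divide by $\sqrt k$. The vector $z^k/\sqrt k$ converges in distribution to $Z$, which has no ties almost surely, so the continuous mapping theorem applies. Since $T$ is arbitrary, the theorem follows. ∎
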